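\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\No}{\mathsf{N}}
\newcommand{\clo}{\underline{c}}
\newcommand{\cupp}{\overline{c}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}
{\LARGE Scaling the pseudo-marginal random walk Metropolis on an arbitrary target: worst-case sensitivity of the jumping distance to the noise\par}

\vspace{1cm}
\textbf{Abstract}
\end{center}

Suppose that the scaling of a pseudo-marginal random walk Metropolis algorithm is optimised under one distribution for the noise in the log-target and then used under another. We study the fraction of the best expected squared jumping distance that is retained, in the worst case over \emph{all} target densities on $\R^d$. The chain is stationary, the jumps are Gaussian and the noise is independent of the position. For every pair of noise distributions we find this fraction exactly when $d\le2$, and to within $O(d^{-2})$ when $d\ge3$; for Gaussian noise the error is $O(e^{-d/2})$. Between exact evaluation and Gaussian noise of variance $\sigma^2$, the fraction is $2\Phi(-\sigma/\sqrt2)$ when $d\le2$. For fixed $d\ge3$ and large $\sigma$ it has exact order $\sigma^{-1}$ or $\sigma^{-d/(d-2)}$, according to which algorithm was tuned. When $d\ge6$, a scaling optimised for any Gaussian noise variance in $[0.85,2.82]$ is more than $70\%$ efficient for any other, on every target, although the optimal scaling itself can move by an arbitrarily large factor.

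\textbf{Classification}: 65C05, 65C40.

\section{Introduction}
Pseudo-marginal algorithms \citep{Beau03,AR09} sample from a density $\pi$ on $\R^d$ using only an unbiased estimator, $\pi(x)e^{W}$. From a state $(x,w)$, the pseudo-marginal random walk Metropolis (PsMRWM) draws $X^*\sim N(x,\lambda^2I)$ and a fresh additive noise $W^*$, and moves to $(X^*,W^*)$ with probability
\[
1\wedge\frac{\pi(X^*)e^{W^*}}{\pi(x)e^{w}}.
\]
Throughout, the distribution $g$ of $W^*$ does not depend on $X^*$. Any probability distribution $g$ on $\R$ with $\int e^wg(\md w)=1$ will be called a \emph{noise distribution}. We write $\No_\sigma:=N(-\sigma^2/2,\sigma^2)$, so that $\No_0$ corresponds to exact evaluation of the target.

In practice $g$ is governed by a number, $m$, of particles or importance samples. \citet{She16} asked whether a scaling $\lambda$ that has been optimised for one $m$ must be optimised again when $m$ changes. He used the limiting expected squared jumping distance (ESJD) of \citet{STRR15}. For log-concave noise he confined the normalised optimal scaling to the interval from $2.38$ to $2\sqrt2$, and he showed that exchanging one point of this interval for another retains more than $70\%$ of the ESJD. That limit requires $d\to\infty$ along smooth targets for which the change in $\log\pi$ over a proposed jump becomes Gaussian. \citet{Sch21} study tuning for fixed $d$, in a large-sample limit where both the target and the noise are Gaussian.

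We investigate how much of this insensitivity remains when nothing is assumed about the target. As far as we know, the only guarantee available in this generality comes from pointwise comparisons of acceptance probabilities. Noise multiplies the ESJD by a factor between $a:=\E[e^W\wedge e^{W'}]$ and $1$, where $W$ and $W'$ are independent draws from $g$; see Proposition 2 of \citet{AV15}, the bounding chain of \citet{DPDK15} and, for the limiting ESJD, Proposition 2 of \citet{STRR15}. The optimal scaling of the exact algorithm therefore has efficiency at least $a$. For $\No_\sigma$ this is $2\Phi(-\sigma/\sqrt2)$, with $\Phi$ the standard Gaussian distribution function, and so is exponentially small in $\sigma^2$.

We construct targets which show that this guarantee cannot be improved when $d\le2$. In higher dimensions the worst-case efficiency is instead within $O(e^{-d/2})$ of
\[
\kappa:=\frac{\E[e^W\wedge e^{W'}]}{(\E[e^{W/2}])^2},
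\]
which for $\No_\sigma$ is of order $1/\sigma$ when $\sigma$ is large. For every $d\ge3$ there are symmetric unimodal targets that rule out any guarantee better than $\kappa$. The corresponding constant for an arbitrary pair of noise distributions is given by a variational formula.

Theorem \ref{thm.main}, our main result, is stated in Section \ref{sect.main}, where its lower bounds are proved. Section \ref{sect.targets} constructs the targets that give the upper bounds. Section \ref{sect.noise} evaluates the constants for Gaussian and Gamma noise and identifies the noise that minimises $\kappa$ for a given $a$. We end with a discussion.

\section{Set-up and main theoretical result}
\label{sect.main}
\subsection{The efficiency function}
Put $s:=\lambda^2$, let $q_s$ be the density of $N(0,sI)$ and let $K_s(z):=|z|^2q_s(z)$. A proposal variance $\lambda^2V$ with $V$ fixed reduces to this case by a linear map, provided that jumps are measured in the corresponding Mahalanobis norm. With $W$ and $W'$ independent draws from $g$, define
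\[
k_g(u,u'):=\E\big[ue^W\wedge u'e^{W'}\big],\qquad h_g(b):=k_g(e^{b/2},e^{-b/2}),
\]
so that $k_g(u,u')=\sqrt{uu'}\,h_g(\log u-\log u')$ for $u,u'>0$. Under the stationary distribution, $\pi(x)\md x\,e^wg(\md w)$, the acceptance rate and the ESJD are
\begin{align}
\alpha_g(s)&=\iint q_s(x-y)\,k_g(\pi(x),\pi(y))\,\md x\,\md y,\label{eq.alpha}\\
J_g(s)&=\iint K_s(x-y)\,k_g(\pi(x),\pi(y))\,\md x\,\md y.\label{eq.J}
\end{align}
Write $J_g^*:=\sup_{s>0}J_g(s)$, and set
\[
a_g:=h_g(0),\qquad M_g:=\E[e^{W/2}],\qquad \kappa_g:=a_g/M_g^2.
\]
A subscript $i$ will abbreviate a subscript $g_i$. The comparison quoted in the introduction is
\begin{equation}
a_g\,(u\wedge u')\le k_g(u,u')\le u\wedge u'.\label{eq.crude}
\end{equation}
The first inequality holds because a minimum of products is at least the product of the minima, and the second is Jensen's. In particular, if $J_g^*$ is finite for one $g$ then it is finite for all.

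Our object of study is the \emph{worst-case efficiency} of tuning under $g_1$ and running under $g_2$:
\[
E_d(g_1,g_2):=\inf\left\{\frac{J_2(\hat s)}{J_2^*}:~\pi\mbox{ is a density on }\R^d\mbox{ and }\hat s\in(0,\infty)\mbox{ maximises }J_1\right\}.
\]

We need two expressions for $h_g$. Let $D_g$ be the difference of two independent draws from the tilted distribution $e^{w/2}g(\md w)/M_g$. Let $\chi_g(t):=\E[e^{(1/2+\mi t)W}]$, and let $\nu$ be the Cauchy distribution with scale $1/2$, whose characteristic function is $e^{-|b|/2}$. Since $e^v\wedge e^{v'}=e^{(v+v')/2}e^{-|v-v'|/2}$,
\begin{equation}
h_g(b)=M_g^2\,\E\big[e^{-|b+D_g|/2}\big]=\int e^{\mi tb}\,|\chi_g(t)|^2\,\nu(\md t).\label{eq.h}
\end{equation}
The same symmetrisation of the noise is used by \citet{She16}, and the Fourier representation of a minimum is standard in kernel methods \citep[e.g.][]{VZ12}. Thus $h_g$ is even, positive, continuous and at most $a_g$, and $\kappa_g=\E[e^{-|D_g|/2}]\le1$.

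The function $\psi_t:=\pi^{1/2+\mi t}$, set to zero where $\pi=0$, has unit norm in $L^2(\R^d)$ and depends continuously on $t$ in that space. Denote its unitary Fourier transform by $\hat\psi_t$. Substituting \eqref{eq.h} into \eqref{eq.alpha} and applying the theorems of Fubini and Plancherel gives
\begin{equation}
\alpha_g(s)=\int\nu(\md t)\,|\chi_g(t)|^2\int\md\xi\,|\hat\psi_t(\xi)|^2e^{-s|\xi|^2/2}=:\int_0^\infty e^{-su}\rho_g(\md u),\label{eq.spec}
\end{equation}
where $\rho_g$ is a finite positive measure.

Finally, for a finite, non-zero, positive measure $\mu$ on $\R$, define
\[
Q_g(\mu):=\iint h_g(v-v')\,\mu(\md v)\mu(\md v'),\qquad
\clo:=\inf_\mu\frac{Q_2(\mu)}{Q_1(\mu)},\qquad \cupp:=\sup_\mu\frac{Q_2(\mu)}{Q_1(\mu)}.
\]
The next result uses the factorisation of the proposal that underlies the positivity results of \citet[Lemma 3.1]{Bax05}, \citet[Proposition 16]{AV15} and \citet[Proposition 1]{She16}.

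\begin{proposition}
\label{prop.acc}
For every dimension, every target and every $s>0$, $~\clo\,\alpha_1(s)\le\alpha_2(s)\le\cupp\,\alpha_1(s)$.
\end{proposition}
\begin{proof}
Let $\mu_z$ be the image under $\log\pi$ of the finite measure $q_{s/2}(x-z)\sqrt{\pi(x)}\,\md x$. Since $q_s(x-y)=\int q_{s/2}(x-z)q_{s/2}(y-z)\,\md z$, we have $\alpha_i(s)=\int Q_i(\mu_z)\,\md z$ for $i=1,2$.
\end{proof}

\subsection{Worst-case sensitivity}
The theorem involves two constants, neither of which depends on $d$:
\[
\beta:=\frac{\inf_b h_2(b)/h_1(b)}{\sup_b h_2(b)/h_1(b)}\qquad\mbox{and}\qquad \eta:=\clo/\cupp.
\]
Both are unchanged when $g_1$ and $g_2$ are swapped, and $0<\beta\le\eta\le1$.

They have a simple form in the main cases of interest. Write $g_1\preceq g_2$ if $g_2$ is the convolution of $g_1$ with a noise distribution $g_3$, and $D_1$ is a scale mixture of centred Gaussians, zero variance being allowed. For example, $\No_0\preceq g$ for \emph{every} $g$, and $\No_\sigma\preceq\No_{\sigma'}$ whenever $\sigma\le\sigma'$.

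\begin{theorem}
\label{thm.main}
Let $g_1$ and $g_2$ be noise distributions, independent of the position.
\begin{enumerate}
\item\label{t.low} $E_d(g_1,g_2)\ge\beta$ for every $d$, with equality if $d\le2$.
\item\label{t.gen} If $d\ge3$ then
\[
\max\left\{\eta-\frac{15}{d(d-2)},~\frac{\eta^{d/(d-2)}}{221}\right\}\le E_d(g_1,g_2)\le\eta.
\]
The upper bound still holds if the infimum defining $E_d$ is restricted to bounded targets whose upper level sets are boxes centred at the origin.
\item\label{t.ord} If $g_1\preceq g_2$ then $\beta=a_2/a_1$ and $\eta=\kappa_2/\kappa_1$. If also $d\ge3$ then, with $\epsilon_d:=\big(\frac{d}{d-2}\big)^2e^{-d/2}$,
\[
E_d(g_1,g_2)\ge\frac{\eta}{1+(1-\eta)\epsilon_d}\qquad\mbox{and}\qquad E_d(g_2,g_1)\ge\eta-(1-\eta)\epsilon_d.
\]
\item\label{t.rate} For fixed $d\ge3$, as $\sigma\to\infty$,
\[
E_d(\No_0,\No_\sigma)\asymp\sigma^{-1}\qquad\mbox{and}\qquad E_d(\No_\sigma,\No_0)\asymp\sigma^{-d/(d-2)},
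\]
where $\asymp$ denotes equality up to positive factors bounded in terms of $d$.
\end{enumerate}
\end{theorem}

\subsection*{Proof of Theorem \ref{thm.main}: the lower bounds}
Proposition \ref{prop.acc} concerns acceptance rates, and its proof does not apply to the ESJD because $K_s$ has no such factorisation. Lemma \ref{lem.J}, proved in Appendix \ref{app.J}, passes between the two quantities. This is the step that needs $d\ge3$.

\begin{lemma}
\label{lem.J}
Let $d\ge3$, and fix a target and a noise distribution with $J^*<\infty$. Put $H:=\sup_s s\alpha(s)$ and $\delta_d:=7.5/[d(d-2)]$. For all $s>0$ the following hold.
\begin{enumerate}
\item\label{l.a} $J(s)=ds\,\alpha(s)+2s^2\alpha'(s)\le ds\,\alpha(s)$, and $(d-2)H\le J^*\le dH$.
\item\label{l.b} $0\le ds\,\alpha(s+2s/d)-J(s)\le\delta_dJ^*$.
\item\label{l.c} $J(s)\ge e^{-1}(d-2)H\,[s\alpha(s)/H]^{d/(d-2)}$.
\end{enumerate}
\end{lemma}

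Lemma \ref{lem.ord}, proved in Appendix \ref{app.ord}, solves the variational problems for ordered pairs.

\begin{lemma}
\label{lem.ord}
If $g_1\preceq g_2$ then
\[
\inf_b\frac{h_2(b)}{h_1(b)}=\clo=\frac{a_2}{a_1},\qquad \sup_b\frac{h_2(b)}{h_1(b)}=1,\qquad \cupp=\frac{M_2^2}{M_1^2}.
\]
Moreover, $\cupp\,\rho_1-\rho_2$ is a positive measure for every target.
\end{lemma}

\textit{Lower bound in Part \ref{t.low}}: by \eqref{eq.J}, $J_2(s)/J_1(s)$ lies between the infimum and the supremum of $h_2/h_1$. Use the first bound at a maximiser of $J_1$ and the second to bound $J_2^*$.

\textit{Lower bounds in Part \ref{t.gen}}: let $\hat s$ maximise $J_1$. Combining Proposition \ref{prop.acc}, at the point $s+2s/d$, with Part \ref{l.b} of Lemma \ref{lem.J} gives
\[
\clo\,J_1(s)-\delta_dJ_2^*\le J_2(s)\le\cupp\,(1+\delta_d)J_1^*\qquad\mbox{for all }s.
\]
Hence $J_2(\hat s)/J_2^*\ge\eta/(1+\delta_d)-\delta_d\ge\eta-2\delta_d$, which is the first bound.

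Proposition \ref{prop.acc} and Part \ref{l.a} of Lemma \ref{lem.J} also give
\[
\hat s\,\alpha_2(\hat s)\ge\clo\,J_1^*/d\ge\clo\,(1-2/d)H_1\ge\eta H_2/3.
\]
Part \ref{l.c} of the lemma and $J_2^*\le dH_2$ now yield
\[
\frac{J_2(\hat s)}{J_2^*}\ge\frac{d-2}{de}\left(\frac\eta3\right)^{d/(d-2)}\ge\frac{\eta^{d/(d-2)}}{81e},
\]
and $81e<221$.

\textit{Proof of Part \ref{t.ord}}: the values of $\beta$ and $\eta$ follow from Lemma \ref{lem.ord}. Let $\rho:=\cupp\,\rho_1-\rho_2\ge0$ and
\[
\gamma(s):=\cupp\,\alpha_1(s)-\alpha_2(s)=\int e^{-su}\rho(\md u).
\]
By Proposition \ref{prop.acc} and Part \ref{l.a} of Lemma \ref{lem.J}, $s\gamma(s)\le(\cupp-\clo)J_1^*/(d-2)$ for all $s$. The inequality $x\le e^{x-1}$, at $x=(1-2/d)(y-d/2)$, can be written as
\[
(2y-d)e^{-y}\le\frac{2d}{d-2}\,e^{-d/2}\,e^{-2y/d}.
\]
Taking $y=su$ and using the identity in Part \ref{l.a} of Lemma \ref{lem.J},
\[
J_2(s)-\cupp\,J_1(s)=s\int(2su-d)e^{-su}\rho(\md u)
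\le\frac{d^2e^{-d/2}}{d-2}\cdot\frac{2s}{d}\,\gamma\!\left(\frac{2s}d\right)\le\epsilon_d(\cupp-\clo)J_1^*.
\]
Since also $h_2\ge\clo\,h_1$ by Lemma \ref{lem.ord}, we have shown that
\begin{equation}
\clo\,J_1(s)\le J_2(s)\le\cupp\,\big[J_1(s)+(1-\eta)\epsilon_dJ_1^*\big]\qquad\mbox{for all }s.\label{eq.sandwich}
\end{equation}
If $\hat s$ maximises $J_1$ then $J_2(\hat s)\ge\clo J_1^*$, while $J_2^*\le\cupp[1+(1-\eta)\epsilon_d]J_1^*$. This is the first bound. If $\hat s$ maximises $J_2$ then again $J_2(\hat s)\ge\clo J_1^*$, and the right-hand side of \eqref{eq.sandwich} gives $J_1(\hat s)/J_1^*\ge\eta-(1-\eta)\epsilon_d$.

\textit{Lower bounds in Part \ref{t.rate}}: for $g=\No_\sigma$ we have $M_g^2=e^{-\sigma^2/4}$ and $D_g\sim N(0,2\sigma^2)$. With $\phi$ the standard Gaussian density, $\kappa_g$ therefore equals
\begin{equation}
\kappa(\sigma):=2e^{\sigma^2/4}\Phi\!\left(-\frac{\sigma}{\sqrt2}\right)=\frac{\sqrt2}{\sigma}\int_0^\infty e^{-u/2}\phi\!\left(\frac{u}{\sqrt2\sigma}\right)\md u.\label{eq.kappa}
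\end{equation}
Thus $\sigma\kappa(\sigma)$ increases to $2\sqrt2\phi(0)$. For the pair $\No_0\preceq\No_\sigma$ we have $\eta=\kappa(\sigma)$. The claims follow from the first bound in Part \ref{t.ord} and the second lower bound in Part \ref{t.gen}.

\section{Sharpness of the bounds}
\label{sect.targets}
We now prove the upper bounds in Theorem \ref{thm.main}. Expression \eqref{eq.J} is homogeneous of degree one in $\pi$, so targets need not be normalised. Call a target \emph{simple} if it has bounded support and takes finitely many values. For a simple target $J_i$ is continuous and positive, with $J_i(s)\le ds\int\pi$ and $J_i(s)=O(s^{-d/2})$. It therefore vanishes at $0$ and $\infty$ and attains its maximum. Put
\[
R(\pi):=J_2^*/J_1^*.
\]

\subsection{Two competing scales}
\citet{SR09} observed that a mixture of components of very different sizes can have two ESJD peaks of equal height. We let the noise decide which peak is the higher.

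\begin{lemma}
\label{lem.two}
For any simple targets $\pi$ and $\tilde\pi$ on $\R^d$, $~E_d(g_1,g_2)\le R(\pi)/R(\tilde\pi)$.
\end{lemma}
\begin{proof}
Write $J_i$ and $\tilde J_i$ for the respective ESJDs. Fix $\theta\in(0,1)$ and multiply $\tilde\pi$ by a constant so that $\tilde J_1^*=\theta J_1^*$. Let $S:=\{\tilde\pi>0\}$ and, for $0<r<1$, define
\[
\pi^{(r)}(x):=\begin{cases}r^{-d-2}\,\tilde\pi(x/r)&x\in rS,\\ \pi(x)&\mbox{otherwise.}\end{cases}
\]
Consider \eqref{eq.J} for $\pi^{(r)}$. Pairs with both points in $rS$ contribute exactly $\tilde J_i(s/r^2)$. Pairs with neither point in $rS$ contribute what they contribute to $J_i(s)$. All remaining pairs, whether for $\pi^{(r)}$ or for $\pi$, have a point in $rS$ and satisfy $k_i\le\max\pi$ by \eqref{eq.crude}; also $|x-y|$ is bounded wherever $k_i>0$. Integrating $q_s$ over the other point shows that
\[
J_i^{(r)}(s)=J_i(s)+\tilde J_i(s/r^2)+O(r^d),\qquad\mbox{uniformly in }s.
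\]
As $r\to0$, the first term vanishes uniformly on $s\le r$ and the second vanishes uniformly on $s\ge r$. Since $\theta<1$, for small $r$ every maximiser $\hat s$ of $J_1^{(r)}$ exceeds $r$. Hence $J_2^{(r)}(\hat s)\le J_2^*+o(1)$, whereas $\sup_sJ_2^{(r)}(s)\ge\tilde J_2^*-o(1)$. It follows that $E_d\le J_2^*/\tilde J_2^*=R(\pi)/[\theta R(\tilde\pi)]$. Let $\theta\uparrow1$.
\end{proof}

It remains to find targets with extreme values of $R$.

\subsection{Unimodal targets in three or more dimensions}
\label{sect.uni}
\textit{Upper bound in Part \ref{t.gen}}: each $h_i$ is bounded, positive and continuous, so finitely supported measures suffice in the definitions of $\clo$ and $\cupp$. Given $\mu=\sum_jp_j\delta_{v_j}$ with distinct $v_j$, let $f$ be the even step function, non-increasing in $|t|$, that equals $e^{v_j}$ on a set of length $p_je^{-v_j/2}$ for each $j$ and is otherwise zero. Then
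\[
\iint k_i(f(t),f(t'))\,\md t\,\md t'=Q_i(\mu).
\]
We place this profile in one very narrow coordinate:
\[
\pi_\omega(x):=f(x_1/\omega)\prod_{j=2}^d\ind\{|x_j|\le1/2\}.
\]
Let $Z$ be the difference of two independent uniform points of the unit cube in $\R^{d-1}$, and put $G(s,z):=\E[K_s((z,Z))]$ for $z\in\R$. For the target $\pi_\omega$,
\[
\omega^{-2}J_i(s)=\iint k_i(f(t),f(t'))\,G(s,\omega(t-t'))\,\md t\,\md t'.
\]
The density of $Z$ is at most $1$ and $|Z|^2\le d$. Hence $0<G(s,0)\le d\min\{s^{1/2},s^{-d/2}\}$ and
\[
0\le e^{z^2/(2s)}G(s,z)-G(s,0)\le z^2s^{-1/2}.
\]
So $G(s,\omega(t-t'))-G(s,0)\to0$ as $\omega\to0$, uniformly over $s\ge\omega^{3/2}$ and $t,t'$ in the support of $f$. For $s<\omega^{3/2}$, both $G(s,0)$ and $\omega^{-2}J_i(s)\le ds\,\omega^{-1}\int f$ are $O(\omega^{1/2})$. Therefore $\omega^{-2}J_i(s)\to Q_i(\mu)G(s,0)$ uniformly in $s$, and
\[
R(\pi_\omega)\to Q_2(\mu)/Q_1(\mu).
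\]

Apply Lemma \ref{lem.two} to two such targets, with $R(\pi)$ close to $\clo$ and $R(\tilde\pi)$ close to $\cupp$, to obtain $E_d\le\eta$. For small $r$ the box $rS$ lies inside the smallest level set of $\pi$, and on it $\pi^{(r)}>\max\pi$. All the upper level sets of $\pi^{(r)}$ are then centred boxes, as claimed.

The same example shows that the optimal scaling itself is unstable whenever $\eta<1$. In that case we may arrange that $R(\pi)<\theta R(\tilde\pi)$, that is, $J_2^*<\tilde J_2^*$. For small $r$ every maximiser of $J_2^{(r)}$ is then at most $r$. The maximisers $\hat s$ of $J_1^{(r)}$ satisfy $J_1(\hat s)\to J_1^*$, and so stay away from zero. The ratio of the two optimal scalings thus tends to infinity.

\subsection{One and two dimensions}
\textit{Upper bound in Part \ref{t.low}}: by Lemma \ref{lem.two} it suffices to find, for each $b\in\R$, simple targets with $R$ arbitrarily close to $h_2(b)/h_1(b)$. The construction rests on the identity
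\begin{equation}
\sup_sK_s(z)=c_d|z|^{2-d},\label{eq.far}
\end{equation}
where $c_d>0$ and the supremum is attained at $s=|z|^2/d$. When $d\le2$, jumps between distant regions can therefore dominate the ESJD.

Let $e_1$ be the first coordinate vector, and let $A$ be the union of the $n$ unit cubes centred at $4e_1,4^2e_1,\dots,4^ne_1$. For large $t$ take $\pi:=e^{b/2}\ind_A+e^{-b/2}\ind_{A+te_1}$. Then
\[
J_i(s)=2a_i\cosh(b/2)\,I_0(s)+2h_i(b)\,I_t(s),\qquad I_t(s):=\iint_{A\times A}K_s(x-y+te_1)\,\md x\,\md y.
\]
As $t\to\infty$ with $n$ fixed, \eqref{eq.far} and the choice $s=t^2/d$ give $\sup_sI_t(s)\sim c_dn^2t^{2-d}$. If $d=1$ this diverges while $I_0$ is bounded, so $R(\pi)\to h_2(b)/h_1(b)$.

If $d=2$ then $K_s(z)$ is at most an absolute constant times $\min\{|z|/\sqrt s,\sqrt s/|z|\}$. Points in the $j$th and $l$th cubes, with $j<l$, are at a distance between $4^l/2$ and $2\cdot4^l$. For each $j$, the contribution to $I_0(s)$ from all $l\ge j$ is thus bounded by a constant plus two geometric series, uniformly in $s$ and $n$. Hence $\sup_sI_0(s)=O(n)$, which is negligible compared with $n^2$. Letting $t\to\infty$ and then $n\to\infty$ again gives $R(\pi)\to h_2(b)/h_1(b)$.

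\subsection{Tuning under heavy noise}
\textit{Upper bounds in Part \ref{t.rate}}: the first follows from Part \ref{t.gen} and \eqref{eq.kappa}. For the second we build a target on which the noisy algorithm prefers long jumps between very different values of $\pi$, jumps which contribute almost nothing to the ESJD of the exact algorithm. Here subscripts $0$ and $\sigma$ refer to $\No_0$ and $\No_\sigma$, and $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

For integers $T\ge N\ge1$, let $p$ range over $\{1,\dots,T\}^{d-2}\times\{1,\dots,N\}$, a set of size $n=NT^{d-2}$. Define
\begin{align*}
v_p&:=\sum_{j=1}^{d-1}p_j(2T)^{j-1},\\
B_p&:=(p_1,\dots,p_{d-2},\,p_{d-1}T/N,\,0)+[0,1)^{d-1}\times[0,e^{-v_p/2}).
\end{align*}
The boxes $B_p$ are disjoint and their union has diameter at most $\sqrt d\,T$. Take $\pi:=\sum_pe^{v_p}\ind_{B_p}$. If $X_p$ and $X_p'$ are uniform on $B_p$, and all are independent, then
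\begin{equation}
J_g(s)=\sum_{p,p'}h_g(v_p-v_{p'})\,\E\big[K_s(X_p-X'_{p'})\big].\label{eq.grid}
\end{equation}
We always have $|v_p-v_{p'}|\le N(2T)^{d-2}$. If $p$ and $p'$ differ only in the first entry then $|v_p-v_{p'}|=|p_1-p_1'|$. If the last entry in which they differ is the $j$th, with $j\ge2$, then $|v_p-v_{p'}|\ge(2T)^{j-1}/2\ge T$.

Consider first the exact algorithm, for which $h_0(b)=e^{-|b|/2}$. The diagonal terms of \eqref{eq.grid} give $J_0(1)\ge cn$. Since $K_s(z)\le|z|^2s^{-d/2}$ and $n\le T^{d-1}$,
\[
J_0(s)\le ns^{-d/2}\left[\sum_{l\in\mathbb Z}e^{-|l|/2}(|l|+\sqrt d)^2+n\,d\,T^2e^{-T/2}\right]\le Cns^{-d/2}.
\]
Consequently
\begin{equation}
J_0(s)/J_0^*\le Cs^{-d/2}.\label{eq.exact}
\end{equation}

Now suppose that $\sigma\ge N(2T)^{d-2}$. Write the first expression in \eqref{eq.h} as an integral against the density of $D\sim N(0,2\sigma^2)$, shift the variable by $b$ and use symmetry. This gives
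\[
h_\sigma(b)=M_\sigma^2\,e^{-b^2/(4\sigma^2)}\,\E\left[e^{-|D|/2}\cosh\left(\frac{bD}{2\sigma^2}\right)\right]\ge a_\sigma e^{-b^2/(4\sigma^2)}.
\]
Every coefficient in \eqref{eq.grid} thus lies between $e^{-1/4}a_\sigma$ and $a_\sigma$. The first coordinate alone shows that $\sum_{p,p'}\E|X_p-X'_{p'}|^2\ge n^2T^2/6$, and $q_{T^2}(z)\ge cT^{-d}$ for $|z|\le\sqrt d\,T$. Hence
\begin{equation}
J_\sigma(T^2)\ge c\,a_\sigma n^2T^{2-d}=c\,a_\sigma nN.\label{eq.long}
\end{equation}

Next let $s\le(T/N)^2$. Since $K_s\le Cs\,q_{2s}$,
\[
J_\sigma(s)\le C\,a_\sigma n\,s\,\sup_x\sum_p\E[q_{2s}(x-X_p)].
\]
Bound the factor of $q_{2s}$ from the last coordinate by $s^{-1/2}$. The remaining sum factorises over the coordinates, and each of the first $d-2$ factors is at most $1$. The sum of a unimodal density over a lattice is at most its maximum plus the reciprocal of the spacing, so the factor from coordinate $d-1$ is at most $s^{-1/2}+N/T\le2s^{-1/2}$. Thus $J_\sigma(s)\le Ca_\sigma n$.

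Comparing this with \eqref{eq.long}, we can fix $N$, depending only on $d$, so that every maximiser of $J_\sigma$ exceeds $(T/N)^2$. By \eqref{eq.exact}, $E_d(\No_\sigma,\No_0)\le CT^{-d}$. For large $\sigma$ we may take $T=\lfloor(\sigma/N)^{1/(d-2)}/2\rfloor$, and this completes the proof of Theorem \ref{thm.main}.

\section{Particular noise distributions}
\label{sect.noise}
For an ordered pair and $d\ge3$, Theorem \ref{thm.main} places the worst-case efficiency between $\eta-(1-\eta)\epsilon_d$ and $\eta$, whichever member of the pair is used for tuning. We now evaluate $\eta$.

\subsection{Gaussian noise}
For $\sigma_1\le\sigma_2$ we have $\eta=\kappa(\sigma_2)/\kappa(\sigma_1)$, which is at least $\sigma_1/\sigma_2$ by \eqref{eq.kappa}. Under the usual model for a particle filter, $\sigma^2\propto1/m$, changing the number of particles by a factor of $k\ge1$ therefore gives $\eta\ge k^{-1/2}$.

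Table \ref{tab} gives some values. The variance $3.283$ is the optimum found by \citet{STRR15}, and $[0.85,2.82]$ is the range of optimal variances from \citet{DPDK15}. Since $\kappa(\sigma)$ is decreasing, any two variances in this range have $\eta>0.747$. For $d\ge6$ we have $\epsilon_d<0.113$, so the efficiency exceeds $0.71$ on every target.

\begin{table}[ht]
\begin{center}
\begin{tabular}{cc|c|cc|c}
 & & Exact value & \multicolumn{2}{c|}{Lower bound} & Upper bound\\
$\sigma_1^2$ & $\sigma_2^2$ & $d\le2$ & $d=5$ & $d=10$ & $d\ge3$\\ \hline
0 & 1 & 0.480 & 0.528 & 0.612 & 0.616\\
0 & 3.283 & 0.200 & 0.330 & 0.449 & 0.455\\
0 & 16 & 0.005 & 0.086 & 0.248 & 0.255\\
0.85 & 2.82 & 0.457 & 0.690 & 0.745 & 0.748
\end{tabular}
\caption{Worst-case efficiency over all targets when a scaling is transferred, in either direction, between two Gaussian noises. Values are rounded to three decimal places.\label{tab}}
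\end{center}
\end{table}

\subsection{Averages of Gamma weights}
Let $e^W$ have a Gamma distribution with mean $1$ and shape $m>0$. This family is closed under averaging, with the shape proportional to the number of samples.

The family is ordered, with larger shapes preceding smaller ones. Indeed, multiplying a Gamma variable by an independent, rescaled Beta variable reduces its shape to any smaller value. Also $D_g$ has characteristic function
\[
\left|\frac{\Gamma(m+1/2+\mi t)}{\Gamma(m+1/2)}\right|^2=\prod_{j\ge0}\left(1+\frac{t^2}{(m+1/2+j)^2}\right)^{-1},
\]
so it is a sum of independent Laplace variables and hence a Gaussian scale mixture.

Since $1-a_g$ is the Gini coefficient of $e^W$, standard formulae give
\[
a_g=1-\frac{\Gamma(m+1/2)}{\Gamma(1/2)\Gamma(m+1)},\qquad M_g^2=\frac{\Gamma(m+1/2)^2}{m\,\Gamma(m)^2}.
\]
Part \ref{t.ord} of Theorem \ref{thm.main} and $\eta\le1$ show that $\kappa_g$ is non-decreasing in $m$. It is approximately $0.637$ at $m=1$, and tends to $2\log2/\Gamma(1/2)^2\approx0.441$ as $m\to0$. Thus $\eta>0.44$ for \emph{any} two members of this family, although $\beta$ can be arbitrarily small.

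\subsection{The least favourable noise}
We can also quantify the improvement of $\kappa_g$ over $a_g$ without specifying the form of the noise. For $L>0$ let $g^{(L)}$ have density $e^{-w/2}/[4\sinh(L/2)]$ on $[-L,L]$. This is a noise distribution, and its tilted version is uniform on $[-L,L]$. Direct integration gives
\[
\kappa^{(L)}=\frac{2(L-1+e^{-L})}{L^2},\qquad a^{(L)}=\frac{L-1+e^{-L}}{\cosh L-1},
\]
and $a^{(L)}$ takes every value in $(0,1)$. The following is proved in Appendix \ref{app.worst}.

\begin{proposition}
\label{prop.worst}
If $g$ is a noise distribution with $a_g=a^{(L)}$ then $\kappa_g\ge\kappa^{(L)}$. Consequently
\[
\min\{\kappa_g:a_g=a\}\sim\frac{2}{\log(1/a)}\qquad\mbox{as }a\to0.
\]
\end{proposition}

For $d\ge3$, using the optimal scaling of the exact algorithm therefore loses at most a factor of order $1+\log(1/a_g)$, and this order is attained. For $d\le2$ the worst-case factor is $1/a_g$. The density of $g^{(L)}$ is log-concave, so assuming log-concave noise would not improve Proposition \ref{prop.worst}.

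\section{Discussion}
The theorem of \citet{She16} has two conclusions: the optimal scaling moves little when the noise changes, and little efficiency is lost by ignoring the move. For general targets the first fails completely, even under symmetry and unimodality (Section \ref{sect.uni}). The second survives in three or more dimensions, with constants that depend on the noise distributions. Theorem \ref{thm.main} shows that this dependence cannot be removed. Sherlock's bound of $70\%$ is uniform over log-concave noise, so within his limiting regime it remains the stronger statement for very different noise levels.

The threshold in the dimension is explained by \eqref{eq.far}. When $d\le2$ the ESJD can be dominated by jumps between two distant regions at different heights, so a target can select any single value of $h_2/h_1$. When $d\ge3$ the maximal ESJD is tied to the acceptance rate. That rate also counts the jumps within each region, and so it sees $h_g$ only through the quadratic form $Q_g$.

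For fixed $d\ge3$ we have not found the exact value of $E_d$. Part \ref{t.rate} of the theorem shows that it is not always $\eta$, so some correction for the dimension is needed. It also shows that, under heavy noise, tuning with the more accurate estimator has the better worst case.

Our results assume that the noise does not depend on the position, and reading them as statements about computing time requires the cost of an iteration not to depend on the scaling. They concern the ESJD, which adaptive schemes can optimise directly \citep{PG10}. On a target with several length scales the ESJD need not be proportional to the effective sample size, and we make no claim about the latter.

\appendix
\section{Proof of Lemma \ref{lem.J}}
\label{app.J}
Let $A(z):=\int k_g(\pi(x),\pi(x+z))\,\md x\le1$, so that $\alpha(s)=\int q_sA$ and $J(s)=\int K_sA$. By \eqref{eq.spec}, $\alpha'\le0$, and $\alpha''$ is non-negative and non-increasing.

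\textit{Proof of Part \ref{l.a}}: the identity follows from $K_s=ds\,q_s+2s^2\,\partial q_s/\partial s$, differentiation under the integral being valid because $A$ is bounded. Hence $J(s)\le ds\,\alpha(s)$ and $J^*\le dH$. The identity can be rewritten as $(s^{d/2}\alpha(s))'=s^{d/2-2}J(s)/2$. Integrating from $0$, which is possible because $d\ge3$, gives $s^{d/2}\alpha(s)\le s^{d/2-1}J^*/(d-2)$.

\textit{Proof of Part \ref{l.b}}: by Taylor's theorem and Part \ref{l.a},
\[
0\le ds\,\alpha(s+2s/d)-J(s)\le\frac2d\,s^3\alpha''(s).
\]
Since $y^2e^{-y}\le9e^{-2}e^{-y/3}$ for $y\ge0$, \eqref{eq.spec} gives $s^3\alpha''(s)\le9e^{-2}s\,\alpha(s/3)\le27e^{-2}H$. Finally, $H\le J^*/(d-2)$ and $54e^{-2}<7.5$.

\textit{Proof of Part \ref{l.c}}: for $\theta>0$,
\[
q_{\theta s}(z)=\theta^{-d/2}q_s(z)\exp\left\{-\left(\frac1\theta-1\right)\frac{|z|^2}{2s}\right\}.
\]
Under the probability density $q_sA/\alpha(s)$, the mean of $|z|^2$ is $J(s)/\alpha(s)$. Jensen's inequality therefore gives
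\[
\alpha(\theta s)\ge\alpha(s)\,\theta^{-d/2}\exp\left\{-\frac{J(s)}{2\theta s\,\alpha(s)}\right\}.
\]
Take $\theta=J(s)/[(d-2)s\alpha(s)]$. Then $H\ge\theta s\,\alpha(\theta s)\ge s\alpha(s)\,(e\theta)^{-(d-2)/2}$. Hence $\theta\ge e^{-1}[s\alpha(s)/H]^{2/(d-2)}$, which rearranges to the claim.

\section{Proof of Lemma \ref{lem.ord}}
\label{app.ord}
Tilting commutes with convolution. Hence $M_2=M_1M_3$, $\chi_2=\chi_1\chi_3$ and, by \eqref{eq.h},
\[
h_2(b)=M_3^2\,\E[h_1(b+D_3)].
\]

\textit{The two infima}: the Laplace density and $D_1$ are both Gaussian scale mixtures, so \eqref{eq.h} shows that $h_1(b)=a_1\E[e^{-\tau b^2}]$ for some random variable $\tau>0$. Two decreasing functions of $\tau$ have non-negative covariance, and therefore
\[
\frac{h_1(b+t)+h_1(b-t)}2=a_1\,\E\big[e^{-\tau b^2}e^{-\tau t^2}\cosh(2\tau bt)\big]\ge\frac{h_1(b)h_1(t)}{a_1}.
\]
Average over $t=D_3$, which is symmetric, and multiply by $M_3^2$. This gives $h_2(b)\ge(a_2/a_1)h_1(b)$, and hence $Q_2\ge(a_2/a_1)Q_1$. Equality holds at $b=0$ and when $\mu$ is a point mass, respectively.

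\textit{The supremum of $h_2/h_1$}: Jensen's inequality, applied to the two draws from $g_3$, gives $h_2\le h_1$. By monotone convergence, $e^{b/2}h_g(b)=\E[e^{W+b}\wedge e^{W'}]\to1$ as $b\to\infty$, for every $g$. So $h_2/h_1\to1$.

\textit{The value of $\cupp$}: we have $|\chi_2|^2\le M_3^2|\chi_1|^2$ and, by \eqref{eq.h},
\[
Q_i(\mu)=\int\left|\int e^{\mi tv}\mu(\md v)\right|^2|\chi_i(t)|^2\,\nu(\md t).
\]
Hence $\cupp\le M_3^2$. If $\mu$ is Lebesgue measure on $[0,T]$ then $Q_i(\mu)/T\to\int h_i=4M_i^2$ as $T\to\infty$, so $\cupp=M_3^2$. Inserting $|\chi_2|^2\le\cupp\,|\chi_1|^2$ into \eqref{eq.spec} shows that $\rho_2\le\cupp\,\rho_1$.

\section{Proof of Proposition \ref{prop.worst}}
\label{app.worst}
Let $F(u):=\mathbb P(e^W>u)$ for $u>0$. Then
\[
\int_0^\infty F\,\md u=1,\qquad\int_0^\infty F^2\,\md u=a_g,\qquad\int_0^\infty u^{-1/2}F\,\md u=2M_g.
\]
For $g^{(L)}$ the corresponding function, $F_L(u)$, is the point of $[0,1]$ nearest to
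\[
\ell(u):=\frac{u^{-1/2}-e^{-L/2}}{2\sinh(L/2)}.
\]
Thus $F^2-2\ell F\ge F_L^2-2\ell F_L$ pointwise. Integrate this inequality. Since $\int F^2=\int F_L^2$ and $\int F=\int F_L$, what remains is $M_g\le M^{(L)}$, so $\kappa_g\ge\kappa^{(L)}$. Finally, $a^{(L)}\to0$ forces $L\to\infty$, and then $\kappa^{(L)}\sim2/L$ and $\log(1/a^{(L)})\sim L$.

\end{document}
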